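# The Cost of Inexact Augmenting Vectors for Least-Squares Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented LSQR methods use approximations of the singular vectors associated with the $k$ smallest singular values. This paper asks how many matrix-vector products the errors in these vectors must cost in exact arithmetic. Let $\rho\ge 1/3$ be the Chebyshev convergence factor given by a lower bound for the matrix on the orthogonal complement of the augmenting vectors and by an upper bound for its norm. We show that relative accuracy $\varepsilon$ can be reached in $\log(\Omega/\varepsilon)/\log(1/\rho)$ steps, up to a lower-order term, where $\Omega$ is a ratio of determinants. We prove a matching worst-case lower bound for all adaptive randomized methods that use products with the matrix and its transpose. The lower bound requires $\varepsilon$ to be sufficiently small when the residuals of the augmenting vectors span more than one dimension. For a prescribed angle to the exact vectors, the additional cost is proportional to the rank of these residuals and is independent of $k$. In particular, the second stage of the augmented LSQR method of Baglama, Reichel, and Richmond is optimal to leading order for problems with parallel residuals.

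**Key words.** least-squares approximation, LSQR, augmentation, harmonic Ritz vector, lower bound, matrix-vector complexity

**AMS subject classifications.** 65F10, 65F20, 65Y20, 68Q17

## 1. Introduction

This paper is concerned with least-squares (LS) problems

$$\min_{x\in\mathbb R^n}\|Ax-b\| \tag{1.1}$$

whose matrix has full column rank and is accessible only through products with $A$ and $A^T$. One product of each kind is called a *step*. Norms are Euclidean, logarithms are natural, and arithmetic is exact. We scale $A$ so that its singular values satisfy $0<\sigma_1\le\dots\le\sigma_n\le1$, and denote the associated right singular vectors by $v_i$. Any initial approximate solution is absorbed into $b$. Let $x^+$ solve (1.1) and let $r^+=b-Ax^+$. A vector $x$ with residual $r=b-Ax$ is an *$\varepsilon$-solution* if

$$\|r-r^+\|\le\varepsilon\|b-r^+\|.$$

If all singular values lie in $[a,1]$, then $m$ steps of LSQR [14] give

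$$\|r_m-r^+\|\le2\rho^m\|b-r^+\|,\qquad \rho=\frac{1-a}{1+a}; \tag{1.2}$$

see [3]. Baglama, Reichel, and Richmond [2, Theorem 2.1] showed that one may take $a=\sigma_{k+1}$ when the Krylov subspace is augmented by $v_1,\dots,v_k$. For one vector at an angle $\zeta$ to $v_1$, their Theorem 2.2 contains an additional term, proportional to $\tan\zeta/\sigma_1$, that does not decrease with $m$. Their algorithm first computes approximate singular vectors by restarting, and then runs LSQR with these vectors fixed. Their Theorem 5.1 allows the two stages to be joined: the residuals of the approximate vectors are all parallel to the LS residual.

We ask what the best possible second stage is. Suppose that $k$ augmenting vectors are given and that $A$ is bounded below by $a\le1/2$ on their orthogonal complement. We associate with them a number $\Omega\ge1$, which is at most the product of the ratios of the approximate to the exact singular values. The optimal number of steps turns out to be

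$$\frac{\log(1/\varepsilon)+\log\Omega}{\log(1/\rho)} \tag{1.3}$$

to leading order. If we know only that $\sigma_1\ge\sigma$, that the angle to the exact vectors is at most $\zeta$, and that the residuals have rank at most $d$, then the optimal number is

$$\frac{\log(1/\varepsilon)+d\log(1+\sin\zeta/\sigma)}{\log(1/\rho)} \tag{1.4}$$

to leading order. For fixed $a$ and $d$, the error in either formula is of the order of the logarithm of its numerator. For $d\ge2$ the lower bounds require $\log(1/\varepsilon)$ to exceed a multiple of that logarithm. Parallel residuals are therefore more than a convenience. With them, the error in the augmenting vectors is paid for once. Without them, every method pays for it $k$ times in the worst case.

Upper bounds for inexact augmentation go back to Morgan [10] and Saad [15]; see [18] for a survey. Kahl and Rittich [9] bound the effective condition number of deflated conjugate gradients, which gives a step count that is linear in $\sin\zeta/\sigma_1$. Ratios of Ritz values to eigenvalues appear in the analysis of superlinear convergence by van der Sluis and van der Vorst [19], to which Theorem 3.1 below is related. All of these results concern particular methods.

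Lower bounds for all deterministic methods are classical [12]. Dereziński, Epperly, and Meyer [8] proved that randomized methods with access to $A$ and $A^T$ need about $\frac14\kappa\log(1/\varepsilon)$ products for square systems with condition number $\kappa$; see also [5, 16]. We know of no earlier lower bound for all methods that accounts for the accuracy of given augmenting vectors. Our proof borrows three ideas: the conditioning of Wishart matrices from Braverman et al. [4], a determinant as a measure of progress from Simchowitz, El Alaoui, and Recht [17], and simulation by rotational invariance as in [6, 8].

Section 2 defines $\Omega$, and section 3 gives the upper bounds. The lower bound is stated in section 4, where the difficult problems are constructed, and is proved in section 5. Section 6 derives (1.4), and section 7 contains concluding remarks.

The cost of computing the augmenting vectors is not counted. We therefore make no optimality claim for the two-stage algorithm of [2] as a whole. The difficult problems are rectangular and inconsistent.

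## 2. Inexact augmenting spaces

Let $Y\in\mathbb R^{n\times k}$, $1\le k<n$, hold the augmenting vectors, and let $[Y,Y_\perp]$ be orthogonal. Put $B=AY$ and $G=AY_\perp$, and let $P$ be the orthogonal projector onto the range $\mathcal R(G)$. A *problem* is a triple $(A,b,Y)$ such that

$$\|A\|\le1,\qquad \|Gy\|\ge a\|y\|\quad\text{for all }y. \tag{2.1}$$

Throughout, $0<a\le1/2$, $0<\varepsilon\le1/2$, and $\rho$ is given by (1.2). Thus $2a\le\log(1/\rho)\le\log3$.

Let $\zeta$ be the largest principal angle between $\mathcal R(Y)$ and $\mathcal R(V_k)$, where $V_k=[v_1,\dots,v_k]$. The smallest singular value of $G$ lies between $\sigma_{k+1}\cos\zeta$ and $\sigma_{k+1}$. Hence $a$ plays the role of $\sigma_{k+1}$.

A *method* receives $b$, $Y$, $AY$, $A^TAY$, and the parameters of a class of problems. It may apply $A$ and $A^T$ to arbitrary vectors, in any order, and may use random numbers and arbitrary measurable computations. It *solves the class in $m$ steps* if it uses at most $m$ products of each kind and, for each problem in the class, returns an $\varepsilon$-solution with probability at least $1/2$.

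The *residual rank* of a problem is the rank of

$$(I-YY^T)A^TAY=Y_\perp G^TB. \tag{2.2}$$

We call the problem *aligned* if $Y^TA^Tb=0$ and all columns of (2.2) are multiples of $A^Tb$. By [2, (3.13), (3.26), and Theorem 5.1], the problem passed to the second stage of [2, Algorithm 5.2] is aligned. There $Y=\hat P_k$, and $b$ is the current residual. For vectors from a block bidiagonalization method [1], the residual rank is at most the block size. In general it may equal $k$.

Let the columns of $Q_B$ be an orthonormal basis for $\mathcal R(B)$. Let $\omega_1\ge\dots\ge\omega_k\ge1$ be the reciprocals of the singular values of $(I-P)Q_B$, and define

$$\Omega=\omega_1\cdots\omega_k=\left(\frac{\det(B^TB)}{\det(B^T(I-P)B)}\right)^{1/2}.$$

The number $1/\omega_1$ is the sine of the smallest angle between $\mathcal R(B)$ and $\mathcal R(G)$. Hence $\omega_1$ is the best constant in each of the inequalities

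$$\|Bc\|\le\omega_1\|Bc+Gy\|,\qquad \|Gy\|\le\omega_1\|Bc+Gy\|. \tag{2.3}$$

**Lemma 2.1.** *The number of $\omega_i$ larger than one equals the residual rank. If $\tilde\sigma_1,\dots,\tilde\sigma_k$ are the singular values of $AY$, then*

$$|\det(Y^TV_k)|\prod_{i=1}^k\frac{\tilde\sigma_i}{\sigma_i}\le\Omega\le\prod_{i=1}^k\frac{\tilde\sigma_i}{\sigma_i},\qquad \omega_1\le\frac{\sin\zeta}{\sigma_1}+\frac1a. \tag{2.4}$$

*Proof.* The number in question is the rank of $PQ_B$, which is the rank of $G^TB$. Block inversion gives $(B^T(I-P)B)^{-1}=Y^T(A^TA)^{-1}Y$. By interlacing, the determinant of this matrix is at most $\prod_{i\le k}\sigma_i^{-2}$. Keeping only the first $k$ terms in the spectral decomposition of $(A^TA)^{-1}$ shows that it is at least $\det(Y^TV_k)^2\prod_{i\le k}\sigma_i^{-2}$.

The last inequality follows as in [9]. Write $x=Yc+Y_\perp y=x'+x''$ with $x'\in\mathcal R(V_k)$ and $x''\perp\mathcal R(V_k)$. Then

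$$\|Gy\|\le\|Y_\perp^Tx\|\le\sin\zeta\,\|x'\|+\|x''\|\le\left(\frac{\sin\zeta}{\sigma_1}+\frac1a\right)\|Ax\|.\qquad\square$$

## 3. Convergence of LSQR with inexact augmenting vectors

We begin with the second stage of the method in [2]. Its $m$th iterate minimizes $\|Ax-b\|$ over $\mathcal R(Y)+\mathcal K_m(A^TA,A^Tb)$, where $\mathcal K_m(H,g)=\operatorname{span}\{g,Hg,\dots,H^{m-1}g\}$.

**Theorem 3.1.** *For an aligned problem, the residual of this iterate satisfies*

$$\|r_m-r^+\|\le2\,\Omega\,\rho^m\|b-r^+\|,\qquad \Omega=\omega_1\le\frac{\sin\zeta}{\sigma_1}+\frac1a.$$

*Proof.* Let $g=G^Tb$ and $\mathcal S_j=\mathcal R(Y)+Y_\perp\mathcal K_j(G^TG,g)$. Alignment gives $A^Tb=Y_\perp g$ and $A^TA\mathcal S_j\subset\mathcal S_{j+1}$. By induction, $(A^TA)^jA^Tb\in Y_\perp(G^TG)^jg+\mathcal S_j$. The search space is therefore $\mathcal S_m$.

Write $x^+=Yc+Y_\perp y$. The vector $G^TGy=g-G^TBc$ is a multiple of $g$. By (1.2), some $\hat y\in\mathcal K_m(G^TG,g)$ satisfies $\|G(y-\hat y)\|\le2\rho^m\|Gy\|$. Compare the iterate with $Yc+Y_\perp\hat y$, and apply (2.3) and Lemma 2.1. $\square$

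For a general problem, we first make the augmenting directions nearly orthogonal to $\mathcal R(G)$. This is done by a Gram–Schmidt process in which each projection is computed by LSQR with deflation [13]. Assume that the residual rank is at most $d\le k$, and that

$$L\ge\log(\Omega/\varepsilon),\qquad \Lambda\ge(d+1)(L+1)/a. \tag{3.1}$$

Put $\gamma=1/(2\Lambda)$, $a'=(a^2-d\gamma^2)^{1/2}$, and $\rho'=(1-a')/(1+a')$.

**Algorithm 3.2.** An LSQR method with successive orthogonalization

*Input:* a problem $(A,b,Y)$, the matrices $AY$ and $A^TAY$, and $a,d,\varepsilon,\Lambda$.

*Output:* an approximate solution $x$ of (1.1).

1. Determine an orthonormal basis $q_1,\dots,q_k$ for $\mathcal R(B)$ with $G^Tq_j=0$ for $j>d$. Set $Q:=[q_{d+1},\dots,q_k]$.
2. For $j=1:d$
   - Apply LSQR to $\min_y\|(I-QQ^T)(q_j-Gy)\|$ until the residual $f$ satisfies $\|G^Tf\|\le\gamma\|f\|$.
   - Set $Q:=[Q,\ f/\|f\|]$.
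3. Apply $\lceil\log(2/\varepsilon)/\log(1/\rho')\rceil$ steps of LSQR to $\min_y\|(I-QQ^T)(b-Gy)\|$.
4. Return the vector $x$ with $Ax=Gy+QQ^T(b-Gy)$.

Each column of $Q$ is stored with its preimage under $A$. Lines 1 and 4 then require no products.

**Theorem 3.3.** *If the residual rank is at most $d$ and (3.1) holds, then Algorithm 3.2 returns an $\varepsilon$-solution in at most*

$$\frac{L+7(d+1)\log\Lambda}{\log(1/\rho)}$$

*steps.*

*Proof.* We have $\|G^TQ\|^2\le d\gamma^2$ throughout. The singular values of $(I-QQ^T)G$ therefore lie in $[a',1]$.

Round $j$ enlarges $\mathcal R([G,Q])$ by the vector $q_j$. The optimal residual $f^+$ of this round has norm $\delta_j$ equal to the distance from $q_j$ to the previous space. The product of the $\delta_j$ is the volume spanned by the columns of $(I-P)[q_1,\dots,q_k]$, which is $1/\Omega$.

After $t$ iterations in round $j$, we have $\|G^Tf\|\le\|f-f^+\|\le2(\rho')^t$ and $\|f\|\ge\delta_j$. The round thus takes at most $2+\log(2/(\gamma\delta_j))/\log(1/\rho')$ steps. In line 3, $\mathcal R([G,Q])=\mathcal R(A)$. The optimal residual there is $r^+$, and (1.2) shows that $x$ is an $\varepsilon$-solution. The total number of steps is at most

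$$\frac{L+(d+1)\log(4\Lambda)}{\log(1/\rho')}+2(d+1).$$

Finally, $a'\ge(1-\eta)a$ with $\eta=1/(16(L+1))$. The derivative of $\log((1+a)/(1-a))$ is at most $8/3$ on $[0,1/2]$, so that $\log(1/\rho)\le(1+2\eta)\log(1/\rho')$. The result follows from $\Lambda\ge2$ and $\log(1/\rho)\le\log3$. $\square$

## 4. A lower bound for all methods

Let $0\le d\le k$ and $\bar\omega_1\ge\dots\ge\bar\omega_d\ge1$. Denote by $\mathcal P$ the class of problems, of any size, with $k$ augmenting vectors, residual rank at most $d$, and $\omega_i\le\bar\omega_i$ for $i\le d$.

**Theorem 4.1.** *There is an absolute constant $C_*$ with the following property. Let $L=\log(\bar\omega_1\cdots\bar\omega_d/\varepsilon)$ and $\Lambda\ge(d+1)(L+1)/a$. If $d\ge2$, assume that $\varepsilon\le\Lambda^{-C_*(d+1)}$. Then every method that solves $\mathcal P$ needs at least*

$$\frac{L-C_*(d+1)\log\Lambda}{\log(1/\rho)} \tag{4.1}$$

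*steps. If $d\le1$, this holds even for the aligned problems in $\mathcal P$. For any given $0<\tau\le1$, one may also require the singular values of $AY$ to lie in $[\tau\Lambda^{-C_*},\tau]$, and to equal $\tau$ if $d=0$.*

Together with Theorem 3.3, this establishes (1.3) for every choice of the $\bar\omega_i$.

The bound cannot be obtained by asking only which subspaces a method can reach. If the $k$ numbers $c=Y^Tx^+$ were known, then LSQR applied to $\min_y\|b-Bc-Gy\|$ would finish in about $\log(\omega_1/\varepsilon)/\log(1/\rho)$ steps, by (2.3). We must show that $c$ cannot be learned cheaply.

**Facts about Gaussian matrices.** A matrix is *Gaussian* if its entries are independent and standard normal. The Wishart distribution $\mathcal W_p(\mu)$, $\mu\ge p$, is that of $M^TM$ for a Gaussian $\mu\times p$ matrix $M$. We use the following facts.

(G1) With probability at least $1-2e^{-s^2/2}$, all singular values of $M$ lie within $\sqrt p+s$ of $\sqrt\mu$; see [7, Theorem II.13].

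(G2) Let $W\sim\mathcal W_p(\mu)$ and $\|x\|=1$. Then $Wx=\alpha x+\sqrt\alpha\,g$, where $\alpha\sim\chi^2_\mu$ and $g$ is an independent standard normal vector in $x^\perp$. The matrix $W-Wxx^TW/\alpha$ is independent of $Wx$, and is Wishart on $x^\perp$ with $\mu-1$ degrees of freedom [11, Theorem 3.2.10]. This extends by induction to $t$ orthonormal vectors $X$, each chosen from the preceding products [4]. Given $X$ and $WX$, the Schur complement $W-WX(X^TWX)^{-1}X^TW$ is Wishart on $\mathcal R(X)^\perp$ with $\mu-t$ degrees of freedom.

(G3) Let $W\sim\mathcal W_p(\mu)$, let $J\in\mathbb R^{p\times D}$ have rank $D$, and put $\nu=\mu-p+D$. By [11, Theorem 3.2.11], the matrix $E=J^TW^{-1}J$ has density proportional to

$$(\det E)^{-(\nu+D+1)/2}\exp\left(-\tfrac12\operatorname{tr}(J^TJE^{-1})\right).$$

(G4) The density of $\mathcal W_D(\nu)$ is

$$\varphi_\nu(H)=\frac{(\det H)^{s}e^{-\operatorname{tr}H/2}}{2^{\nu D/2}\,\Gamma_D(\nu/2)},\qquad s=\frac{\nu-D-1}2,$$

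where $\Gamma_D$ is the multivariate gamma function [11]. If $s\ge1$, then $\varphi_\nu\le1$. Indeed, the numerator is at most $(2s/e)^{sD}$, while $\Gamma_D(\nu/2)\ge\Gamma(s+1)^D\ge(s/e)^{sD}$.

**The random problems.** Consider a method with $N-1$ steps. We may assume that $N-1\le L/\log(1/\rho)\le\Lambda/2$. Set

$$\delta=\frac1{100\Lambda^2},\qquad p=\lceil\Lambda^{C_0}\rceil,\qquad \ell=\left\lceil\frac{(1+\delta)p}{\rho^2}\right\rceil,\qquad \nu=\ell-p,$$

where $C_0$ is a sufficiently large absolute constant. Then $\ell\le10p$ and $\nu\ge4ap$. Below, $C$ denotes absolute constants. For numbers or symmetric matrices, $X\lesssim X'$ means $X\preceq p^CX'$, and $X\approx X'$ means that this holds in both directions.

We discard all $\bar\omega_i<p$ and decrease $d$ accordingly. This shrinks $\mathcal P$ and lowers $L$ by at most $d\log p$, which (4.1) allows. Put $h=d+1$ and $D=h+N-1$. Then $N,D\le\Lambda$.

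Let $M\in\mathbb R^{\ell\times p}$ and $Z\in\mathbb R^{\ell\times D}$ be independent Gaussian matrices, and let $P$ project onto $\mathcal R(M)$. Let $\Delta=\operatorname{diag}[\Delta_1,\dots,\Delta_D]$, where

$$\Delta_i=\bar\omega_i/p\quad(i\le d),\qquad 0\le\Delta_h\le1/\varepsilon,\qquad \Delta_i=1\quad(i>h).$$

The entry $\Delta_h$ is specified in section 5. Define

$$S=[s_1,\dots,s_D]=PZ\Delta+(I-P)Z,$$

$$B=\frac{\tau}{p^2}\left[\frac{s_1}{\Delta_1},\dots,\frac{s_d}{\Delta_d}\right],\qquad G=\frac{M}{(1+\rho)\sqrt\ell},\qquad A=[B,G].$$

The matrix $Y$ consists of the first $d$ axis vectors. The vector $b$ will be $s_h$, or $s_h$ orthogonalized against $s_1$. To obtain $k$ augmenting vectors, we append the diagonal block $\tau I_{k-d}$ to $A$, zeros to $b$, and the new axis vectors to $Y$. Products with this block are known in advance, so we omit it from now on.

Introduce

$$W=M^TM,\qquad J=M^TZ,\qquad H=Z^T(I-P)Z,$$

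$$F=S^TS=H+\Delta J^TW^{-1}J\Delta. \tag{4.2}$$

The matrix $H$ has distribution $\mathcal W_D(\nu)$ and is independent of $(W,J)$.

Note that $\sqrt{p/\ell}\le\rho-\delta/9$. By (G1), with probability at least $1-e^{-2\sqrt p}$, the singular values of $G$ lie in $[a,1-\delta/36]$ and

$$I\preceq W\preceq p^2I,\qquad \|Z\|\le p/2,\qquad Z^TPZ\succeq I,\qquad H\succeq I. \tag{4.3}$$

We denote this event by $\mathcal G$. On $\mathcal G$, the singular values of $B$ lie in $[\tau/p^2,\tau/p]$, and (2.1) holds. The $\omega_i$ are the singular values of $[s_1,\dots,s_d]H_d^{-1/2}$, where $H_d$ is the leading $d\times d$ block of $H$. Hence $\omega_i\le p\Delta_i=\bar\omega_i$, and the problem belongs to $\mathcal P$.

The last $N-1$ columns of $Z$ do not enter the problem. They serve to answer products of $A^T$ with arbitrary vectors.

**Lemma 4.2.** *Apply the method to $(UA,Ub,Y)$, where $U$ is an independent Haar distributed orthogonal matrix. There is a procedure that*

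- *receives $J$, $F$, and random numbers independent of $(M,Z)$;*
- *multiplies $W$ by $N$ adaptively chosen orthonormal vectors $x_1,\dots,x_N$;*
- *returns a vector $\hat x$ whose last $p$ entries form a vector in $\operatorname{span}\{x_1,\dots,x_N\}$;*

*and for which $(A,b,\hat x)$ has the same distribution as for the method.*

*Proof.* We generate $U$ only as it is needed. Maintain matrices $Q$ and $Q'$ with orthonormal columns such that $UQ=Q'$. Conditionally on this relation, $U$ is a uniformly distributed isometry between the two orthogonal complements. Initially, $Q$ is obtained by orthonormalizing $s_1,\dots,s_h$, and $Q'$ is uniformly distributed.

For a product $UAx$, append to $Q$ the normalized component of $Ax$ orthogonal to $Q$. Append to $Q'$ a uniform unit vector orthogonal to $Q'$.

For a product $A^TU^Tu$, append to $Q'$ the normalized component of $u$ orthogonal to $Q'$. Append to $Q$ the normalized component, orthogonal to $Q$, of the next unused $s_i$ with $i>h$. This $s_i$ is standard normal and independent of the problem and of the run so far. The new column therefore has the required uniform distribution. In either case nothing is appended if the component of $Ax$ or $u$ vanishes.

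Let the columns of $X$ be an orthonormal basis for the span of the last $p$ entries of the vectors to which $A$ has been applied. The columns of $Q$ are combinations of the columns of $[S,MX]$, with coefficients determined by the Gram matrix of $[S,MX]$. This Gram matrix and $A^T[S,MX]$ can be computed from $F$, $J$, $X$, and $WX$. So can the initial data and all answers.

Finally, extend $X$ by the last $p$ entries of the output, and then arbitrarily to $N$ columns. $\square$

We extend the procedure measurably to inputs that cannot occur. In the next two lemmas its random numbers are held fixed.

## 5. Proof of the lower bound

Let $X_t=[x_1,\dots,x_t]$, and define

$$J_t=J-WX_t(X_t^TWX_t)^{-1}X_t^TJ,\qquad \hat E_t=J_t^TW^{-1}J_t.$$

Then

$$z^T\hat E_tz=\min_{y\in\mathcal R(X_t)}\|PZz-My\|^2. \tag{5.1}$$

In particular, $\hat E_t$ decreases with $t$. The first lemma shows that the progress made by one product has to be shared among all directions $z$.

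**Lemma 5.1.** *With probability at least $0.98$, the event $\mathcal G$ occurs and*

$$\hat E_t\lesssim\hat E_{t+1}\quad(t<N),\qquad \prod_{i=1}^j\lambda_i(\hat E_N)\ge p^{-Cj}\rho^{2N}\quad(1\le j\le D), \tag{5.2}$$

*where the eigenvalues are ordered increasingly.*

*Proof.* We first give the procedure an arbitrary fixed symmetric matrix in place of $F$. The matrix

$$W'=W-J(Z^TZ)^{-1}J^T$$

has distribution $\mathcal W_p(\ell-D)$ and is independent of $(Z,J)$. Given $(Z,J)$, products with $W$ and with $W'$ determine each other. Let

$$R_t=J-W'X_t(X_t^TW'X_t)^{-1}X_t^TJ.$$

With $x=x_{t+1}$, fact (G2) yields

$$R_{t+1}=(I-xx^T)R_t-\alpha^{-1/2}g\,x^TR_t.$$

Conditionally on the past, $\alpha\sim\chi^2_{\ell-D-t}$, and $g$ is standard normal in $\mathcal R(X_{t+1})^\perp$.

By (G1) and the choice of $p$, the following hold together, for all $t<N$, except with probability $e^{-\sqrt p}$:

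- $\mathcal G$ occurs and $W'\succeq I$;
- $\bigl|\,\|g\|^2/\alpha-\rho^2\bigr|\le2\delta$;
- the projection of $g$ onto $\mathcal R((I-xx^T)R_t)$ has norm at most $\delta\sqrt\alpha$.

For every $z$ we then have

$$\Bigl|\,\|R_{t+1}z\|^2-\|R_tz\|^2+(1-\rho^2)(x^TR_tz)^2\Bigr|\le3\delta\|R_tz\|^2.$$

The squared singular values of the map $R_tz\mapsto R_{t+1}z$ are therefore at most $1+3\delta$. All but one are at least $1-3\delta$, and the smallest is at least $\rho^2(1-27\delta)$. Let $\Phi$ be the composite map $R_0z\mapsto R_Nz$. Any product of squared singular values of $\Phi$ with distinct indices is at least

$$\rho^{2N}(1-27\delta)^{ND}(1+3\delta)^{-ND}\ge\rho^{2N}/2. \tag{5.3}$$

The matrices $W^{-1}J$ and $(W')^{-1}J$ have the same range. Write $W^{-1}J=(W')^{-1}JT$. Since $W\approx I\approx W'$, we have

$$z^T\hat E_tz\approx\operatorname{dist}\bigl(W^{-1}Jz,\mathcal R(X_t)\bigr)^2\approx\|R_tTz\|^2.$$

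This gives the first part of (5.2). Moreover, $T^TR_0^TR_0T\approx\hat E_0=Z^TPZ\approx I$. The eigenvalues of $\hat E_N$ thus agree with the squared singular values of $\Phi$ up to factors $p^C$. The second part follows from (5.3).

Now let the procedure receive the true $F$. The validity of (5.2) depends only on $(W,J,F)$. By (4.2) and (G4), the conditional density of $F$ given $(W,J)$ is at most one. On $\mathcal G$, the entries of $F$ are bounded by $p^2e^{2L}$. Integrating the preceding estimate over all such matrices shows that the probability that $\mathcal G$ occurs and (5.2) fails is at most

$$(2p^2e^{2L})^{D^2}e^{-\sqrt p}.$$

Since $D,L\le\Lambda$, this is below $0.01$ when $C_0$ is large. $\square$

We turn to the information that the procedure has about $H$. Put

$$E_t=\Delta\hat E_t\Delta,\qquad K_t=\Delta J_t^TJ_t\Delta.$$

The matrices $K_t$ and

$$F_t=H+E_t=F-\Delta J^TX_t(X_t^TWX_t)^{-1}X_t^TJ\Delta$$

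are determined by the data $\mathcal T_t=(J,F,X_t,WX_t)$. On $\mathcal G$,

$$E_t\preceq K_t\preceq p^2E_t. \tag{5.4}$$

Identify $\mathbb R^h$ with the span of the first $h$ axis vectors of $\mathbb R^D$. Let $\Sigma$ be the leading $h\times h$ block of $H$. Let $z^+$ minimize $z^T\Sigma z$ over all $z\in\mathbb R^h$ with $z_h=1$. Then $\Sigma z^+$ is a multiple of $e_h$.

Assume for the moment that $\Delta_h\ge1$. We construct an orthonormal basis $w_1,\dots,w_h$ for $\mathbb R^h$ that records the order in which directions are resolved. Let $t_0=0$, and let $\mathcal N_j$ be the orthogonal complement of $w_1,\dots,w_{j-1}$ in $\mathbb R^h$. Define $t_j$ as the first $t\in[t_{j-1},N]$ for which

$$\max\{w^TK_t^{-1}w:\ w\in\mathcal N_j,\ \|w\|=1\}\ge p^{-2}, \tag{5.5}$$

and put $t_j=N$ if there is no such $t$. Let $w_j$ be a measurably chosen maximizer in (5.5) for $t=t_j$. The construction is abandoned if it meets a singular $K_t$. This does not happen on the event of Lemma 5.1.

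The next lemma shows that the solution has a component along the direction that is resolved last.

**Lemma 5.2.** *There is an absolute constant $C_1$ such that, whenever $1\le\Delta_h\le1/\varepsilon$, the conclusions of Lemma 5.1 and the inequality*

$$|w_h^Tz^+|\ge\theta:=p^{-C_1d} \tag{5.6}$$

*hold together with probability at least $0.97$.*

*Proof.* We first determine the conditional distribution of $H$. Given $W$, the columns of $J$ are independent and normal with covariance $W$. Given $(J,F)$, the density of $W$ relative to $\mathcal W_p(\ell-D)$ is therefore proportional to

$$\exp\left(-\tfrac12\operatorname{tr}(\Delta^{-2}E_0)\right)\varphi_\nu(F-E_0).$$

The difference $E_0-E_t$ is determined by $\mathcal T_t$. Also, $\hat E_t=J_t^TW_t^\dagger J_t$, where $W_t$ is the Schur complement in (G2). Apply (G2) and (G3) under the reference distribution $\mathcal W_p(\ell-D)$, and then use Bayes' rule. When $K_t$ is nonsingular, the density of $H$ given $\mathcal T_t$ is proportional to

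$$\psi(H)=\varphi_\nu(H)\,(\det E)^{-(\nu+D+1)/2}\exp\left(-\tfrac12\operatorname{tr}(K_tE^{-1}+\Delta^{-2}E)\right),\quad E=F_t-H, \tag{5.7}$$

on the set where $H$ and $E$ are positive definite.

Fix $j\le d$. On the event of Lemma 5.1,

$$v^TE_{t_j}^{-1}v\lesssim1\qquad\text{for all unit vectors }v\in\mathcal N_j. \tag{5.8}$$

For $t_j=0$, this follows from $E_0\succeq\Delta^2\succeq I$. Otherwise, let $i\le j$ be the first index with $t_i=t_j$. Condition (5.5) failed at time $t_j-1$ on $\mathcal N_i\supset\mathcal N_j$. Now (5.4) and the first part of (5.2) give (5.8).

Let $V=[w_1,\dots,w_{j-1}]$, and put

$$\Sigma_j=\Sigma-\Sigma V(V^T\Sigma V)^{-1}V^T\Sigma,\qquad g_j=e_h-\Sigma V(V^T\Sigma V)^{-1}V^Te_h.$$

Since $\dim\mathcal N_j\ge2$, we can choose a unit vector $u\in\mathcal N_j$ orthogonal to $g_j$, as a function of $V$ and $HV$. We claim that $u^T\Sigma_jw_j$ is unlikely to be small.

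Condition on $\mathcal T_t$, on the event $t_j=t$, and on $HV$. This fixes $u$ and $\Theta=uw_j^T+w_ju^T$. Since $\Theta V=0$, we may condition further on the line $\{H+\xi\Theta:\xi\in\mathbb R\}$ that contains $H$. The density on this line is proportional to $\psi$. Along it, $u^T\Sigma_jw_j$ is an affine function of $\xi$ with slope $1+(u^Tw_j)^2\ge1$.

Consider a point of the line at which $H\succeq I$, (5.4), and (5.8) hold. There is a number $\beta=p^{-C}$ such that, for $|\xi|\le\beta$, both $H$ and $E$ change by factors between $1-p^{-5}$ and $1+p^{-5}$ in the positive semidefinite order. We have $\operatorname{tr}(K_tE^{-1})\le Dp^2$, $\nu\le10p$, and $\Delta\succeq I$. By (5.7), $\log\psi$ then changes by less than $\log2$. The normalized density on the line is thus at most $1/\beta$ at such a point.

The condition $|u^T\Sigma_jw_j|<\beta/p$ defines an interval of length at most $2\beta/p$. It therefore holds together with the event of Lemma 5.1 with probability at most $2/p$. Summing over $j\le d$ gives a probability below $0.01$.

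It remains to consider the case when $|u^T\Sigma_jw_j|\ge\beta/p$ for every $j\le d$. Let $\pi_j$ be the orthogonal projection of $z^+$ onto $\mathcal N_j$. The vector $\Sigma_j\pi_j=\Sigma_jz^+$ is a multiple of $g_j$. Hence

$$0=u^T\Sigma_j\pi_j=(u^T\Sigma_jw_j)(w_j^T\pi_j)+u^T\Sigma_j\pi_{j+1}.$$

Since $\|\Sigma_j\|\le p^2$, we obtain $\|\pi_j\|\le(1+p^3/\beta)\|\pi_{j+1}\|$. Now (5.6) follows from $\|\pi_1\|=\|z^+\|\ge1$ and $\|\pi_h\|=|w_h^Tz^+|$. $\square$

*Proof of Theorem 4.1.* In each of the three cases below, the problem is almost surely in the required class on $\mathcal G$. The procedure of Lemma 4.2 therefore returns an $\varepsilon$-solution with probability at least $0.49$. Fix an outcome for which it does so and for which the conclusions of Lemma 5.1 hold. In the third case we also require (5.6).

The residual of $\hat x$ has the form $r=Sz-My$, with $z\in\mathbb R^h$, $z_h=1$, and $y\in\mathcal R(X_N)$. We have $\|(I-P)r\|^2=z^T\Sigma z$ and $\|r^+\|^2=(z^+)^T\Sigma z^+$. By (5.1),

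$$(z-z^+)^T\Sigma(z-z^+)+z^TE_Nz\le\|r\|^2-\|r^+\|^2\le\varepsilon^2\|b-r^+\|^2. \tag{5.9}$$

*The case $d=0$.* Take $\Delta_1=1$ and $b=s_1$. The problem is aligned. Inequalities (5.2) and (5.9) give $\rho^{2N}\lesssim(\hat E_N)_{11}\le\varepsilon^2p^2$.

*The case $d=1$.* Take $\Delta_2=0$ and $b=s_2-(F_{12}/F_{11})s_1$. Almost surely, $F_{12}\ne0$ and $z_1^+\ne0$. Since $M^Ts_2=0$, the problem is aligned. Moreover,

$$\|b-r^+\|^2\le\|s_2\|^2-\|r^+\|^2=\Sigma_{11}(z_1^+)^2.$$

Inequality (5.9) first gives $|z_1|\ge|z_1^+|/2$, and then $\Delta_1^2(\hat E_N)_{11}\le4\varepsilon^2\Sigma_{11}$. By (5.2), $\rho^N\lesssim\varepsilon/\bar\omega_1$.

*The case $d\ge2$.* Take $b=s_h$ and $\Delta_h=\theta/(2p\varepsilon)$. The assumption on $\varepsilon$ ensures that $\Delta_h\ge1$. Since $\|b\|\le p\Delta_h$ and $\Sigma\succeq I$, inequality (5.9) gives

$$\|z-z^+\|\le\theta/2,\qquad z^TE_Nz\le\theta^2/4.$$

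Thus $|w_h^Tz|\ge\theta/2$, and the Cauchy–Schwarz inequality yields $w_h^TE_N^{-1}w_h\ge1$. By (5.4), $w_h^TK_N^{-1}w_h\ge p^{-2}$. The vector $w_h$ belongs to every $\mathcal N_j$, so (5.5) holds at $t=t_j$ for every $j\le h$.

The vector $w_j$ is an eigenvector of the compression of $K_{t_j}^{-1}$ to $\mathcal N_j$. Also, $E_N^{-1}\succeq E_{t_j}^{-1}\succeq K_{t_j}^{-1}$. Consequently, with $\mathcal N_{h+1}=\{0\}$,

$$\min_{v\in\mathcal N_{j+1}}(w_j+v)^TE_N^{-1}(w_j+v)\ge w_j^TK_{t_j}^{-1}w_j\ge p^{-2}.$$

The product of these $h$ minima is the determinant of the leading $h\times h$ block of $E_N^{-1}=\Delta^{-1}\hat E_N^{-1}\Delta^{-1}$. Interlacing and (5.2) bound this determinant from above, and we obtain

$$p^{-2h}\le(\Delta_1\cdots\Delta_h)^{-2}\,p^{Ch}\rho^{-2N}.$$

In all three cases, $N\log(1/\rho)\ge L-Ch\log p$. The method takes $N-1$ steps, $\log(1/\rho)\le\log3$, and $\log p\le(C_0+1)\log\Lambda$. This proves (4.1). The statement about the singular values of $AY$ holds by construction. $\square$

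## 6. Augmenting vectors with a prescribed angle

We now return to the quantities $\sigma_1$ and $\zeta$ used in [2, Theorem 2.2].

**Corollary 6.1.** *Let $0<\sigma<a\le1/2$, $0\le\bar\zeta\le\pi/2$, $0\le d\le k$, and $0<\varepsilon\le1/2$. Put*

$$L=\log\frac1\varepsilon+d\log\left(1+\frac{\sin\bar\zeta}{\sigma}\right),\qquad \Lambda=\frac{(d+1)(L+1)}a.$$

*If $d\ge2$, assume that $\varepsilon\le\Lambda^{-C_*(d+1)}$. Let $m_*$ be the least number of steps in which a method can solve all problems (2.1) with $\sigma_1\ge\sigma$, $\zeta\le\bar\zeta$, and residual rank at most $d$. Then, for an absolute constant $C$,*

$$\bigl|\,m_*\log(1/\rho)-L\,\bigr|\le C(d+1)\log\Lambda.$$

*For $d=1$, the same holds for the subclass of aligned problems. On that subclass the second stage of the method in [2] attains the upper bound.*

*Proof.* Lemma 2.1 gives $\log(\Omega/\varepsilon)\le L+d\log(1/a)$. The upper bounds follow from Theorem 3.1, and from Theorem 3.3 with $\Lambda^3$ in place of $\Lambda$.

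For the lower bound, let $\tau=\frac12a\sin\bar\zeta$ and $\bar\omega=\tau\Lambda^{-C_*}/(2\sigma)$. If $\bar\omega\ge1$, apply Theorem 4.1 with this $\tau$ and with all $\bar\omega_i=\bar\omega$. For the problems of that theorem and $x=Yc+Y_\perp y$, (2.3) gives

$$\|x\|\le\|c\|+\|y\|\le\bar\omega\left(\frac{\Lambda^{C_*}}{\tau}+\frac1a\right)\|Ax\|\le\frac{\|Ax\|}{\sigma}.$$

Moreover, $\sin\zeta\le\|AY\|/\sigma_{k+1}\le\tau/a\le\sin\bar\zeta$. These problems therefore belong to the present class. The bound follows because $\log\bar\omega\ge\log(1+\sin\bar\zeta/\sigma)-C\log\Lambda$.

If $\bar\omega<1$, then the second term of $L$ is at most $Cd\log\Lambda$. Apply Theorem 4.1 with $d=0$ and $\tau=\sigma$. Its problems are aligned and have $\sigma_1=\sigma$ and $\zeta=0$. $\square$

*Example 6.1.* Fix $a$, $k$, and $\bar\zeta>0$, and let $\varepsilon=\sigma\to0$. Then $\Lambda$ grows like $\log(1/\sigma)$, so the condition on $\varepsilon$ eventually holds. Put $m_0=\log(1/\varepsilon)/\log(1/\rho)$. Up to a factor $1+o(1)$, the optimal numbers of steps are as follows.

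| Augmenting vectors | Optimal number of steps |
|---|---|
| Exact singular vectors | $m_0$ |
| Angle at most $\bar\zeta$, aligned as in [2] | $2m_0$ |
| Angle at most $\bar\zeta$, residual rank at most $d$ | $(d+1)m_0$ |
| Angle at most $\bar\zeta$, no further structure | $(k+1)m_0$ |

For $k=20$, the value used in most examples of [2], the last count is $10.5$ times the second, although the bound on the angle is the same. $\square$

## 7. Conclusion

Inexact augmenting vectors cost $\log\Omega/\log(1/\rho)$ additional steps in the worst case, to leading order and under the assumptions of Theorem 4.1. Neither randomization nor an adaptive choice of products with $A$ and $A^T$ reduces this cost. For a prescribed angle, the cost is proportional to the residual rank. The parallel residuals of [2] make this rank at most one, and LSQR is then an optimal second stage to leading order.

We have not optimized the constant $C_*$, so the lower bound is asymptotic in character. The proof uses the restriction on $\varepsilon$ for $d\ge2$, and we do not know whether (4.1) holds without it.
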